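# A NEARLY OPTIMAL ALGORITHM FOR HIGH-PRECISION MATRIX BALANCING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method for matrix balancing converges quadratically, but only near a solution, and the cost of a step depends on conditioning. We derive an inner-outer iteration that has neither restriction. Suppose that a square nonnegative matrix has support and has $m$ nonzero entries, all between $2^{-\Lambda}$ and $2^{\Lambda}$. We find a diagonal scaling whose row and column sums are within $2^{-b}$ of one in an expected $mb\,\log^{O(1)}(m+b+\Lambda)$ bit operations. Up to the logarithmic factor, this is the price of a single matrix-vector product at the final precision, and we show that it is optimal once $b$ exceeds a constant multiple of the logarithm of the dimension. The inner iteration calls a recent randomised minimum-cost flow algorithm of Wice, and only on short integers.

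**Key words.** Matrix balancing, Sinkhorn-Knopp algorithm, doubly stochastic matrix, bit complexity, minimum-cost flow.

**AMS subject classifications.** 15B51, 65F35, 65H10, 68Q25.

## 1. Introduction.

The problem of scaling a nonnegative matrix to doubly stochastic form arises in statistics, optimal transport and preconditioning. Given $A\in\mathbb R^{n\times n}$, $A\ge0$, one looks for positive diagonal matrices $D_1$ and $D_2$ such that the rows and columns of $D_1AD_2$ sum to one. This can be achieved to any accuracy precisely when $A$ has support, that is, a positive diagonal. An exact scaling needs total support: every nonzero entry must lie on such a diagonal [16]. The classical method, Sinkhorn-Knopp (SK), converges linearly under total support. Without it the worst-case error after $k$ steps is of order $1/k$ [18].

Knight and Ruiz [12] replaced SK with a Newton iteration. They proved that its linear systems are semidefinite and consistent whenever $A$ has support, and by solving them with conjugate gradients they obtained quadratic convergence at a cost that is low in practice. Their method comes with no guarantee far from the solution and no bound on the total work. The aim of this paper is to obtain quadratic convergence from a cold start, for every matrix with support, at a cost that is provably close to the least possible.

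We measure cost in bit operations, since a count of arithmetic operations hides the growth in precision that rapid convergence entails. Suppose that $A$ has $m$ nonzero entries, all in $[2^{-\Lambda},2^\Lambda]$, and that the target error is $2^{-b}$. We write
$$N=m+b+\Lambda,$$
and $\tilde O$ suppresses a fixed power of $\log N$. Our main result, Theorem 2.1, is that a matrix with support can be balanced in an expected $\tilde O(mb)$ bit operations. The bound involves neither a spectral gap nor the size of the scaling factors, and it extends to prescribed row and column sums.

First we recast balancing as a flow problem. Next we show how to gain two bits of accuracy in $\tilde O(m)$ operations using numbers of $O(\log N)$ bits, however small the error already is. We then arrange these steps in a recursion in which long numbers are touched only rarely. The resulting bound on the error is squared, after normalisation, each time the work is roughly doubled. Finally we prove a lower bound. A summary of the algorithm is given in an appendix.

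Several other methods have a cost polynomial in $b$. The algorithm of Linial et al. [13] is strongly polynomial, and Dadush and Ramachandran [7] reduce its iteration count to $O(n^3(b+\log n))$. Cohen et al. [6] need, up to logarithmic factors, $mb^2\log\kappa$ arithmetic operations with a box-constrained Newton method and $m^{3/2}b$ with an interior point method, where $\kappa$ is the condition number of the scaling factors; see also [3]. Implemented directly with numbers of $b$ or more bits, all of these bounds are at least quadratic in $b$. Newton-type methods [8, 12] with precision doubling can be nearly linear in $b$, but the standard analysis applies only near an exact scaling and pays for an accurate, possibly very ill-conditioned, linear solve.

The closest result is that of Chen et al. [5], who scale a matrix to inverse quasi-polynomial accuracy in $m^{1+o(1)}$ time. Wice [19] has since solved minimum-cost flow with *linear* costs in nearly linear time. We use his theorem as a black box, and the absence of a factor $m^{o(1)}$ from our bound is due to it. Our contribution is a reduction to that problem which loses only logarithmic factors and is linear in $b$. We know of no earlier bound that is nearly linear in both $m$ and $b$.

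Some of the ingredients are familiar. Piecewise linear models of convex flow problems appear in [2], and in [15] for matrix scaling. Improving a solution by crude minimisation of a residual problem is the iterative refinement of [1]. Contraction of heavy arcs goes back at least to Orlin [14], and a related sweep through scales is used for linear systems in [9]. Vavasis [17] uses a spanning tree of extreme weight to stabilise equilibrium systems. Our schedule of precisions is a nonlinear version of Kiełbasiński's binary cascade [11]. For recent work on the bit complexity of general linear systems, see [10].

## 2. Balancing as a flow problem.

Let $\mathcal D(x)=\operatorname{diag}(x)$ and let $e$ be a vector of ones. We allow $A$ to be rectangular and prescribe its row and column sums $\bar r$ and $\bar c$, with components in $(0,1]$. We call these targets *feasible* if they are the sums of a nonnegative matrix that vanishes wherever $A$ does. If $A$ is square and has support then $\bar r=\bar c=e$ is feasible. The error of a scaling is
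$$\operatorname{err}(r,c)=\|\mathcal D(r)Ac-\bar r\|_1+\|\mathcal D(c)A^Tr-\bar c\|_1 .$$

We work on a random access machine. The nonzero entries and the targets are supplied as binary floating-point numbers, whose significands may have any length.

**THEOREM 2.1.** *Suppose that $A\ge0$ has $m$ nonzero entries, all in $[2^{-\Lambda},2^\Lambda]$, and that the targets are feasible. For every integer $b\ge1$, a randomised algorithm returns positive floating-point vectors $r$ and $c$ with*
$$\operatorname{err}(r,c)\le2^{-b}.$$
*The output is always correct, and the expected number of bit operations is $\tilde O(mb)$.*

The proof is completed in §6. We may assume that $N$ exceeds any absolute constant, by increasing $\Lambda$. After dividing $A$ by a power of two, we may also assume that its nonzero entries lie in $[2^{-2\Lambda},1]$.

Form a directed graph $G$ with a vertex for each row and each column. Each nonzero entry gives an arc $\alpha$ from row $i$ to column $j$, of weight $a_\alpha=a_{ij}$. Add a *ground* vertex $o$, joined to every other vertex by an arc in each direction of weight $2^{-R}$, where $R=N^3$. Then $G$ has at most $M=5m$ vertices and at most $M$ arcs. Let $\beta$ equal $\bar r_i$ at row $i$, $-\bar c_j$ at column $j$ and $0$ at $o$.

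A *potential* is a vector $u$ on the vertices, and $\nabla u_\alpha$ is its value at the tail of $\alpha$ minus its value at the head. A *flow* is a vector $x$ on the arcs, and $\operatorname{div}x$ is its net outflow at each vertex. For a vector $d$ on the vertices, $d(S)$ denotes its sum over the set $S$. Define
$$w_\alpha(u)=a_\alpha\exp(\nabla u_\alpha),\qquad \rho(u)=\beta-\operatorname{div}w(u).$$
Constants do not affect these quantities, so we take $u_o=0$. With $r_i=\exp(u_i)$ and $c_j=\exp(-u_j)$, the weights of the matrix arcs are the entries of $\mathcal D(r)A\mathcal D(c)$.

The residual $\rho(u)$ is the negative gradient of the convex function
$$F(u)=\sum_\alpha w_\alpha(u)-\beta^Tu.$$
Apart from the ground arcs and some signs, the Hessian of $F$ is the matrix in the scaled Newton system of [12, (5.1)].

We will often contract sets of vertices, called *clusters*. A residual in the contracted graph is obtained by summing over each cluster, which cannot increase its 1-norm.

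We need two external results. The first is the following.

**THEOREM 2.2** (Wice [19, Theorem 2.1]). *Consider a minimum-cost flow problem on a directed multigraph with $k$ vertices and arcs in total, with integer costs, capacities and demands of magnitude at most $U$. If it is feasible, then an optimal flow and integer vertex prices certifying its optimality can be found in expected time $k\log^{O(1)}(k+U)$, on a machine with words of $O(\log(k+U))$ bits.*

The second is fast multiple-precision arithmetic [4]. For $\log N\le p\le N^{O(1)}$, consider floating-point numbers with $p$ significant bits and exponents of $O(\log N)$ bits. Sums, products and $\exp(t)$ for $|t|\le N^{O(1)}$ can be computed to relative error $O(2^{-p})$ in $\tilde O(p)$ bit operations. So can $\exp(t)-1$: use $t$ itself if $|t|<2^{-p}$, and double the precision otherwise.

## 3. Properties of the network.

In order to work with short numbers we need to know that no weight changes by much more than the current residual. This follows from a simple property of potential flows, which holds in any directed graph, including a contracted one.

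**LEMMA 3.1.** *Let $w>0$, let $z$ be a potential and let $x_\alpha=w_\alpha(\exp(\nabla z_\alpha)-1)$. Then $\|x\|_\infty\le\frac12\|\operatorname{div}x\|_1$.*

*Proof.* If $x_\alpha\ne0$, choose a set $S=\{v:z_v>t\}$ that separates the ends of $\alpha$. The flow is positive on every arc leaving $S$ and negative on every arc entering it. Hence $|x_\alpha|\le(\operatorname{div}x)(S)$. This is at most $\frac12\|\operatorname{div}x\|_1$, because $\operatorname{div}x$ sums to zero. □

Let $\delta_0$ be the least power of two that is at least $5m$, so that $\|\rho(0)\|_1\le\delta_0$. The ground arcs keep all our iterates bounded and make every contracted problem exactly solvable.

**LEMMA 3.2.** *Suppose that $\|\rho(u)\|_1\le\delta_0$. Then $\|w(u)\|_\infty\le1+\delta_0$ and $\|u\|_\infty\le R$. Moreover, for any partition into clusters there is a potential $z$, constant on each cluster, such that $\|z\|_\infty\le2R$ and $\rho(u+z)$ sums to zero on each cluster.*

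*Proof.* The flow $w(u)-w(0)$ has divergence of norm at most $2\delta_0$, so Lemma 3.1 gives the first bound. Applying it to the ground arcs gives $|u_v|\le R\ln2+\ln(1+\delta_0)\le R$.

The ground arcs make $F(u+z)$ coercive on the space of cluster-constant $z$ with $z_o=0$. At its minimiser the contracted residual vanishes. By Lemma 3.1 in the contracted graph, no weight has changed by more than $\delta_0/2$. As before $\|u+z\|_\infty\le R$, and so $\|z\|_\infty\le2R$. □

On the other hand, the ground arcs are too weak to spoil the answer.

**LEMMA 3.3.** *If $\|\rho(u)\|_1\le\delta_0$, then the scaling defined by $u$ satisfies*
$$\operatorname{err}(r,c)\le2\|\rho(u)\|_1+2^{-b-3}.$$

*Proof.* At most $2m$ components of $u$ lie in $(0,R/2)$, so this interval contains an open subinterval $(t,t+\gamma)$ free of them, with $\gamma\ge N^2/6$. Let $S=\{v:u_v\ge t+\gamma\}$.

A matrix arc leaving $S$ would have weight at least $2^{-2\Lambda}\exp(\gamma)>1+\delta_0$, contrary to Lemma 3.2. So there is no such arc, and feasibility implies $\beta(S)\le0$. Each arc entering $S$ has weight at most $\exp(-\gamma)$. Therefore the arcs from $S$ to $o$ have total weight at most
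$$\beta(S)-\rho(u)(S)+M\exp(-\gamma)\le\tfrac12\|\rho(u)\|_1+M\exp(-\gamma).$$
Every other arc into $o$ has weight at most $2^{-R}\exp(R/2)$. Thus the arcs into $o$ have total weight at most $\frac12\|\rho(u)\|_1+2^{-b-4}$.

Reversing the arcs and negating $u$ and $\beta$ gives the same bound for the arcs out of $o$. Finally, $\operatorname{err}(r,c)$ is at most $\|\rho(u)\|_1$ plus the total weight of the ground arcs. □

## 4. The inner iteration.

A *state* is a pair $(u,\delta)$, where $\delta\le\delta_0$ is a power of two and $\|\rho(u)\|_1\le\delta$. In all our states $\delta\ge2^{-O(N)}$. We do not store $u$. Instead we use a *$p$-bit description* of the state, consisting of vectors $\tilde w$ and $\tilde\rho$ with
$$|\tilde w_\alpha-w_\alpha(u)|\le2^{-p}w_\alpha(u),\qquad\|\tilde\rho-\rho(u)\|_1\le2^{-p}\delta ,$$
whose components have $p+O(\log N)$ significant bits.

The change in $u$ cannot be stored vertex by vertex in so few bits. Its difference across a light arc may be large, while its difference across a heavy arc is tiny and yet essential. We therefore store a *correction* $z$ as a spanning tree $T$ of $G$, ignoring directions, together with a floating-point value $\nabla z_\tau$ for each $\tau\in T$. These values define $z$ exactly. We require that
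$$w_\tau(u)\ge w_\alpha(u)/2\quad\text{whenever $\tau$ is on the tree path joining the ends of $\alpha$.}\tag{4.1}$$
A maximum spanning tree for $\tilde w$ has this property when $p\ge2$.

**THEOREM 4.1.** *There is an $\ell_0=O(\log N)$ such that, from an $\ell_0$-bit description of a state $(u,\delta)$, a correction $z$ with $\|\rho(u+z)\|_1\le\delta/4$ can be found in an expected $\tilde O(m)$ bit operations. Its values have $O(\log N)$ significant bits.*

We prove this at the end of the section. First we deal with problems in which no weight is large.

**LEMMA 4.2.** *Let $B$ be a fixed integer power of $N$. Consider a directed graph with $k\le B$ vertices and arcs in total, and weights $2^{-B}\le w_\alpha\le B$. Let either $I_\alpha(t)=w_\alpha(\exp(t)-1)$ for all $\alpha$, or $I_\alpha(t)=w_\alpha t$ for all $\alpha$. Suppose that $\|d\|_1\le B$ and that $\operatorname{div}I(\nabla z^*)=d$ for some $z^*$ with $\|z^*\|_\infty\le B$. Then a fixed-point vector $z$, with $O(\log N)$ bits per component, such that*
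$$\|d-\operatorname{div}I(\nabla z)\|_1\le1/B$$
*can be found in an expected $\tilde O(k)$ bit operations. It is enough to know $w$ to relative error $N^{-K}$ and $d$ to absolute error $N^{-K}$, where $K$ depends only on the exponent in $B$.*

*Proof.* We use a grid of spacing $2^{-L}$, where $L=O(\log N)$ is chosen below. The constant $K$ is then taken so large that errors in the data are negligible on this grid. In this proof, "polynomial" means at most a power of $N$ that does not depend on $L$, and $\xi$ stands for any polynomial multiple of $2^{-L}$.

The convex function
$$\Phi(z)=\sum_\alpha\int_0^{\nabla z_\alpha}I_\alpha(t)\,dt-d^Tz$$
is minimised at $z^*$, and $-B^2\le\Phi(z^*)\le\Phi(0)=0$. We start from $z=0$ and keep $z$ on the grid, with $\|z\|_\infty\le B$ and $\Phi(z)\le1$. Each integral is then between $0$ and $1+B^2$. Hence the slopes $\omega_\alpha=I'_\alpha(\nabla z_\alpha)$ and the residual $g=d-\operatorname{div}I(\nabla z)$ are polynomial.

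Let $J_\alpha(t)=I_\alpha(\nabla z_\alpha+t)-I_\alpha(\nabla z_\alpha)$, which is $\omega_\alpha(\exp(t)-1)$ or $\omega_\alpha t$, and let $H_\alpha(t)=\int_0^tJ_\alpha$. Then
$$\Phi(z+x)-\Phi(z)=\sum_\alpha H_\alpha(\nabla x_\alpha)-g^Tx .$$

*The model.* For $0<|t|\le4B$, let $t^\sharp$ be $t$ rounded away from zero to the next number of the form $\pm2^i$ with $i\ge-L$. Let $\hat J_\alpha(t)$ be $\min\{C,J_\alpha(t^\sharp)\}$, rounded to the grid so that it remains nondecreasing and never has the opposite sign to $t$. The polynomial cap $C$ is fixed below. The integral $\hat H_\alpha(t)=\int_0^t\hat J_\alpha$ is nonnegative, convex and piecewise linear, with $O(\log N)$ pieces. We extend it linearly beyond $\pm4B$.

Since $|t|\le|t^\sharp|\le2|t|$ unless $|t|<2^{-L}$, we have, for $|t|\le4B$,
$$\hat H_\alpha(t/2)\le\tfrac12H_\alpha(t)+\xi,\qquad\quad H_\alpha(t)\le\hat H_\alpha(t)+\xi\ \text{ if }J_\alpha(t)\le C.\tag{4.2}$$
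Let $\hat g$ be $g$ rounded to the grid. We take a step $\hat x$ that minimises
$$\Psi(x)=\sum_\alpha\hat H_\alpha(\nabla x_\alpha)-\hat g^Tx\quad\text{subject to}\quad\|z+x\|_\infty\le B.$$

*Solving the model.* Each $\hat H_\alpha$ is a sum of $O(\log N)$ terms $\kappa\max\{0,x_v-x_{v'}-\theta\}$ with $\kappa\ge0$. Introduce a root vertex at which $x=0$. The constraints can be replaced exactly by terms of the same form involving the root, with $\kappa$ larger than the Lipschitz constant of $\Psi$.

The resulting problem is the linear programming dual of a feasible minimum-cost flow problem. Each term gives an arc from $v$ to $v'$ of capacity $\kappa$ and cost $\theta$. The net outflows are $\hat g$, with the root absorbing their sum. After multiplication by $2^L$, the data are integers of $O(\log N)$ bits. The prices in Theorem 2.2 therefore give $\hat x$, on the grid, in $\tilde O(k)$ expected operations.

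*The cap is not reached.* Since $\Psi(\hat x)\le0$, each $\hat H_\alpha(\nabla\hat x_\alpha)$ is at most $2B\|\hat g\|_1$. Choose a polynomial $C$ that exceeds both $10B\max_\alpha\omega_\alpha$ and $8B\|\hat g\|_1+4$. In the linear case $J_\alpha(\nabla\hat x_\alpha)\le C$ at once. In the exponential case, $J_\alpha(t)>C$ forces $t>1$ and $J_\alpha\ge C/4$ on $[t-1,t]$. It follows that $\hat H_\alpha(t)\ge C/4-1>2B\|\hat g\|_1$, so again $J_\alpha(\nabla\hat x_\alpha)\le C$.

*Convergence.* The vector $(z^*-z)/2$ satisfies the constraints. Using both parts of (4.2),
$$\Phi(z+\hat x)-\Phi(z)\le\Psi(\hat x)+\xi\le\Psi\big((z^*-z)/2\big)+\xi\le\tfrac12\big(\Phi(z^*)-\Phi(z)\big)+\xi .$$
So the condition $\Phi\le1$ persists, and $O(\log N)$ steps give $\Phi(z)-\Phi(z^*)\le\xi$.

Changing one component $z_v$ by $s\in[-1,1]$ changes $\Phi$ by at most $-g_vs+C's^2$, with $C'$ polynomial. As $z^*$ is a global minimiser,
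$$\min\{|g_v|/2,\ g_v^2/(4C')\}\le\xi .$$
Taking $L$ to be a large enough multiple of $\log N$ gives $\|g\|_1\le1/B$. □

The lemma cannot be applied directly to a state, because the ratios $w_\alpha/\delta$ may be as large as $2^b$. We will pass through the arcs from light to heavy, in overlapping ranges of polynomial width. Only the first range needs the exponential law.

*Proof of Theorem 4.1.* Divide the weights and the residual by $\delta$, so that $\delta=1$, and write $w=w(u)$. Let $Q$ be a power of two with $N^{10}\le Q<2N^{10}$. Take $\ell_0$ large enough for the applications of Lemma 4.2 below, and such that $2^{-\ell_0}\le Q^{-3}$. Round $\tilde\rho$ to a fixed-point grid of spacing $N^{-O(1)}$ and adjust it at $o$ so that it sums to zero. This increases its error by at most a constant factor.

An arc has *class* $0$ if $\tilde w_\alpha<Q$, and class $i\ge1$ if $Q^i\le\tilde w_\alpha<Q^{i+1}$. Let $T$ be a maximum spanning tree for $\tilde w$. The tree path of an arc of class $i$ contains only arcs of class at least $i$. Let $G_j$ be obtained from $G$ by contracting all arcs of class greater than $j$.

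Stage $j$ produces a potential $z^{(j)}$ that is constant on the clusters of $G_j$. We also maintain a flow $\hat x$, initially zero, which estimates the total change in the weights. For $\tau\in T$, let $S_\tau$ be the component of $T-\tau$ containing the tail of $\tau$, and put
$$y_\tau=(\tilde\rho-\operatorname{div}\hat x)(S_\tau).$$
Thus $y$ is the flow on $T$ whose divergence is $\tilde\rho-\operatorname{div}\hat x$.

*Stage 1.* Apply the exponential case of Lemma 4.2 to $G_1$, with weights $w$ and with $d$ the contracted residual. Its hypotheses follow from Lemma 3.2. We obtain $z^{(1)}$ such that the residual of $u+z^{(1)}$ in $G_1$ has norm at most $1/Q$. By Lemma 3.1 each weight changes by at most $1$. Set $\hat x$ to these changes, computed to within $Q^{-2}$.

*Stage $j\ge2$.* If $T$ has no arc of class $j$, set $z^{(j)}=0$. Otherwise let $W_j$ be the subgraph of $G_j$ formed by the arcs of classes $j-1$ and $j$, and give them the weights $\sigma_\alpha=Q^{1-j}\tilde w_\alpha\in[1,Q^2)$. Let $y^{(j)}$ be the restriction of the current $y$ to the tree arcs of class $j$. Use the linear case of Lemma 4.2 to find $\zeta$ such that
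$$\|\operatorname{div}(\sigma\circ\nabla\zeta-y^{(j)})\|_1\le1/Q\quad\text{in }W_j,\tag{4.3}$$
where $\circ$ is the componentwise product. Add $\sigma\circ\nabla\zeta$ to $\hat x$. Define $z^{(j)}$ by the values $Q^{1-j}\nabla\zeta_\tau$ on tree arcs of classes $j-1$ and $j$, and zero on the other tree arcs. By the property of tree paths, $\nabla z^{(j)}=Q^{1-j}\nabla\zeta$ on every arc of $W_j$.

Let $Z_j=z^{(1)}+\dots+z^{(j)}$. We show by induction that after stage $j$, with absolute implied constants:

(a) $|y_\tau|\le3/Q$ for every tree arc of class at most $j$;

(b) $|w_\alpha(u+Z_j)-w_\alpha-\hat x_\alpha|=O(M^8/Q)$ for every arc;

(c) the residual of $u+Z_j$ in $G_j$ has norm at most $1/4$, and $\|\hat x\|_\infty\le2$.

First note that (a) and (b) imply (c). They bound the residual in $G_j$ by $O(M^9/Q)\le1/4$. Lemma 3.1 then bounds each change in weight by $1$, and (b) bounds $\hat x$.

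After stage 1, (b) is immediate. So is (a), with $2/Q$ in place of $3/Q$, since the sets $S_\tau$ concerned are unions of clusters of $G_1$.

Now let $j\ge2$. By (c) for the previous stage, $\|y^{(j)}\|_1=O(M^2)$. Suppose that $\zeta$ satisfies (4.3), and let $\gamma$ be the gap between two consecutive values of $\zeta$ on a component of $W_j$. Summing (4.3) over the vertices of that component above the gap gives
$$\sum\sigma_\alpha|\nabla\zeta_\alpha|\le\sum|y^{(j)}_\alpha|+1/Q,$$
where both sums run over the arcs crossing the gap. If none of these arcs has class $j$, then $\gamma\le1/Q$. Otherwise one of them has $\sigma_\alpha\ge Q$. In both cases $\gamma=O(M^2/Q)$.

This argument applies in particular to an exact solution, which exists because the right-hand side of the Laplacian system is a divergence. So the hypotheses of Lemma 4.2 hold. Summing first over gaps and then along tree paths gives
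$$|\nabla z^{(j)}_\alpha|=O(M^4Q^{-j})\quad\text{for every arc of }G.\tag{4.4}$$

To prove (a), observe that the flow added in stage $j$ affects $y_\tau$ only if $\tau$ has class at least $j-1$. By (4.3), it changes $y_\tau$ by at most $1/Q$ in class $j-1$, and leaves $|y_\tau|\le1/Q$ in class $j$. Each class $i\ge1$ is therefore disturbed just once after stage $i$, and class $0$ is not disturbed after stage 1.

To prove (b), take an arc $\alpha$ of class $i$. Let $w'$ be its weight after stage 1, so $|w'-w_\alpha|\le1$ and $w'=O(Q^{i+1})$. Let $t$ be the sum of its potential differences from stages $2,\dots,j$, and let $t'$ be the part of that sum coming from stages $i$ and $i+1$. Stages before $i$ contribute nothing, so (4.4) gives
$$|t|,\,|t'|=O(M^4Q^{-\max\{i,2\}}),\qquad|t-t'|=O(M^4Q^{-i-2}).$$
Since stage 1, the weight has changed by $w'(\exp(t)-1)$ and $\hat x_\alpha$ has changed by $\tilde w_\alpha t'$. The difference is at most
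$$w't^2+w'|t-t'|+|w'-\tilde w_\alpha|\,|t'|=O(M^8/Q).$$
This completes the induction.

At the last stage $G_j=G$, so $z=Z_j$ is the required correction. Each of its tree values is the sum of at most two numbers of $O(\log N)$ bits, on adjacent scales.

It remains to count operations. Each arc occurs in at most two stages, so the calls to Lemma 4.2 cost $\tilde O(m)$ in total. All the graphs $W_j$ can be built by one pass of union-find through the sorted arcs. In a depth-first ordering of $T$, either $S_\tau$ or its complement is an interval. A balanced tree of partial sums therefore supports a change to $\hat x_\alpha$, or a query for $y_\tau$, with $O(\log N)$ additions of fixed-point numbers of $O(\log N)$ bits. □

## 5. The outer iteration.

We could apply Theorem 4.1 about $b/2$ times, recomputing the residual from scratch after each step. That would cost $\tilde O(mb^2)$. To do better, we show that gaining $h$ bits of accuracy needs only about $h$ bits of working precision.

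For a state $(u,\delta)$, define the scale of an arc by
$$s_\alpha=\frac{\delta}{w_\alpha(u)+\delta}.$$
Condition (4.1) implies that $s_\tau\le2s_\alpha$ for every $\tau$ on the tree path of $\alpha$.

**LEMMA 5.1.** *Let $z$ be a correction at the state $(u,\delta)$, with $\|\rho(u+z)\|_1\le\delta$. Then for every arc*
$$|w_\alpha(u+z)-w_\alpha(u)|\le\delta,\qquad|\nabla z_\alpha|\le12Rs_\alpha .$$
*For $2\log_2N\le p\le N^{O(1)}$, all the numbers $\nabla z_\alpha$ can be computed with errors at most $N^{O(1)}2^{-p}s_\alpha$ in $\tilde O(mp)$ bit operations.*

*Proof.* The first inequality is Lemma 3.1. If $w_\alpha(u)\ge2\delta$, it gives $|\nabla z_\alpha|\le2\delta/w_\alpha(u)\le3s_\alpha$. Otherwise $s_\alpha\ge1/3$, and Lemma 3.2 gives $|\nabla z_\alpha|\le4R$.

Root the tree. For each vertex and each $i$, tabulate the signed sum of the $2^i$ tree values immediately above it, using $p$-bit floating-point arithmetic. Each $\nabla z_\alpha$ is a signed sum of $O(\log N)$ tabulated numbers, and these involve only arcs on the tree path of $\alpha$. The values on that path have absolute sum at most $24MRs_\alpha$, which gives the error bound. □

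Let $\ell\ge\ell_0$ be a sufficiently large multiple of $\log N$, and define
$$h_k=2^k+1,\qquad p_0=\ell+2,\qquad p_{k+1}=p_k+h_k+\ell .$$
Then $h_k+\ell\le p_k\le2^k+O((k+1)\log N)$.

**THEOREM 5.2.** *Let $2^k=O(N)$. From a $p_k$-bit description of a state $(u,\delta)$, a correction $z$ with*
$$\|\rho(u+z)\|_1\le2^{-h_k}\delta$$
*can be found in an expected $\tilde O(m2^k)$ bit operations. Its values have $O(p_k)$ significant bits.*

*Proof.* The case $k=0$ is Theorem 4.1. Suppose that we have a $p$-bit description, where $p=p_{k+1}$. Write $\eta$ for any quantity bounded by $N^{O(1)}2^{-p}$, where the exponent of $N$ is independent of $k$ and $\ell$.

Round the description and apply level $k$ of the algorithm. This gives a correction $z'$ and a new state
$$(u',\delta')=(u+z',\,2^{-h_k}\delta).$$
By Lemma 5.1, we can compute numbers $t_\alpha$ within $\eta s_\alpha$ of $\nabla z'_\alpha$. In $p$-bit arithmetic, form
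$$\tilde w'_\alpha=\tilde w_\alpha\exp(t_\alpha),\qquad\tilde x_\alpha=\tilde w_\alpha(\exp(t_\alpha)-1),\qquad\tilde\rho'=\tilde\rho-\operatorname{div}\tilde x .$$

Since $s_\alpha\le1$, the relative error in $\tilde w'_\alpha$ is at most $\eta$. Next compare $\tilde x_\alpha$ with $w_\alpha(u')-w_\alpha(u)$, whose magnitude is at most $\delta$. Relative errors in $\tilde w_\alpha$ and in the arithmetic contribute at most $\eta\delta$. The error in $t_\alpha$ contributes at most
$$\eta s_\alpha w_\alpha(u')\le\eta s_\alpha(w_\alpha(u)+\delta)=\eta\delta .$$
Hence $\|\tilde\rho'-\rho(u')\|_1\le\eta\delta$. Because $p=p_k+h_k+\ell$, we obtain a $p_k$-bit description of $(u',\delta')$ after rounding.

Apply level $k$ again, to obtain a correction $z''$ with
$$\|\rho(u+z'+z'')\|_1\le2^{-2h_k}\delta .$$
The scales of the second state satisfy
$$s'_\alpha\le\frac{\delta}{w_\alpha(u')+\delta}\le2s_\alpha,$$
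since $w_\alpha(u')+\delta\ge\max\{w_\alpha(u),\delta\}$. So Lemma 5.1, applied to the tree of $z''$, evaluates every $\nabla z''_\alpha$ to within $\eta s_\alpha$.

Define $z$ on the tree of $z'$ by adding the two sets of values and rounding to $p$ bits. This tree satisfies (4.1) at $u$. The error on a tree arc $\tau$ is at most $\eta s_\tau$, so
$$|\nabla(z-z'-z'')_\alpha|\le\eta s_\alpha\quad\text{for every arc}.$$
By Lemma 3.1, $w_\alpha(u+z'+z'')\le w_\alpha(u)+\delta$. Replacing $z'+z''$ with $z$ therefore changes each weight by at most $\eta\delta$. As $p\ge2h_k+2\ell$,
$$\|\rho(u+z)\|_1\le(2^{-2h_k}+\eta)\delta\le2^{1-2h_k}\delta=2^{-h_{k+1}}\delta .$$

The expected costs satisfy $C_0=\tilde O(m)$ and $C_{k+1}\le2C_k+\tilde O(mp_{k+1})$. There are $O(\log N)$ levels, so $C_k=\tilde O(m2^k)$. □

## 6. Results.

We can now balance the matrix.

*Proof of Theorem 2.1.* Let $k$ be the least integer with $2^k\ge b+2+\log_2\delta_0$. A $p_k$-bit description of the state $(0,\delta_0)$ is obtained from the leading bits of the data in $\tilde O(mb)$ operations. Theorem 5.2 gives a potential $z$ with
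$$\|\rho(z)\|_1\le2^{-h_k}\delta_0\le2^{-b-3}.$$
By Lemma 3.3, the corresponding scaling has error at most $3\cdot2^{-b-3}$.

Sum the tree values outwards from $o$ and exponentiate, working with $p_k$ bits. Each scaled entry acquires a relative error of at most $N^{O(1)}2^{-p_k}\le2^{-h_k}$. The scaled entries sum to at most $\delta_0$, so $\operatorname{err}(r,c)$ increases by at most $2^{1-h_k}\delta_0\le2^{-b-2}$. Finally, undo the initial division of $A$ by adjusting the exponents of $r$.

Randomness enters only through Theorem 2.2, whose answers are certified. □

The calls on the leftmost branch of the recursion all start from $(0,\delta_0)$ and can read their descriptions directly from $A$. The call at level $j$ finishes after an expected $\tilde O(m2^j)$ operations, with a scaling whose error is at most
$$\delta_0\,2^{-2^j}+2^{-b-3}.$$
In this sense the convergence is quadratic from the first step until the tolerance is reached. This holds even when $A$ lacks total support, so that no exact scaling exists.

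We also obtain the entries of the limit of SK.

**COROLLARY 6.1.** *Let $A$ be square, with support and with nonzero entries in $[2^{-\Lambda},2^\Lambda]$. Let $P$ be the limit of SK. Then every entry of $P$ can be found to absolute error $2^{-b}$ in an expected $\tilde O(mb)$ bit operations.*

*If $A$ has total support and the least positive entry of $P$ is $2^{-D}$, then every entry can be found to relative error $2^{-b}$ in an expected $m(b+D)\log^{O(1)}(N+D)$ bit operations, without knowledge of $D$.*

*Proof.* Apply Lemma 3.1 to the matrix arcs alone. Two scalings with errors $\epsilon$ and $\epsilon'$ differ by at most $(\epsilon+\epsilon')/2$ in each entry. The errors of the SK iterates tend to zero [16], so a scaling with error $\epsilon$ is within $\epsilon/2$ of $P$. This proves the first claim.

Under total support, $P$ has the same nonzero pattern as $A$ [16]. Compute its entries to absolute error $2^{-b'}$ for $b'=b,2b,4b,\dots$. Stop when all the computed entries in that pattern exceed $2^{b+1-b'}$, which certifies the relative accuracy. This happens once $b'\ge b+D+2$. □

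Finally, we show that the bound in Theorem 2.1 cannot be improved by more than logarithmic factors, at any density, once $b$ exceeds a constant multiple of $\log n$.

**THEOREM 6.2.** *Consider the $n\times n$ block diagonal matrices with full $d\times d$ blocks whose entries lie in $[1,2)$ and have $b$ fractional bits, so that $m=nd$. Let $\bar r=\bar c=e$. An algorithm that always returns a scaling of error at most $2^{-b}$ must read at least $m(b-\log_2(96d))$ bits of every such matrix.*

*Proof.* Fix a block, and let $r_+$ and $c_+$ be the sums of the returned factors over its rows and columns. All the scaled row and column sums lie in $[1/2,3/2]$. Hence
$$r_+c_+\le\frac{3d}{2},\qquad r_i\ge\frac1{4c_+},\qquad c_j\ge\frac1{4r_+},$$
and so $r_ic_j\ge1/(24d)$.

Flipping the $k$th fractional bit of $a_{ij}$ changes the $i$th scaled row sum by at least $2^{-k}/(24d)$. If $k<b-\log_2(48d)$, this exceeds $2^{1-b}$, and the same output cannot be correct for both matrices. Each such bit must therefore have been read. □

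## 7. Conclusions.

Up to logarithmic factors, balancing a matrix with support costs no more than one SK step carried out at the final precision. The reason is that a correction changes each entry by no more than the current residual. When the correction is stored along a heavy spanning tree, its length depends only on the accuracy gained, and not on the accuracy already achieved or on the conditioning of the problem.

The result is one of complexity. We have not implemented the algorithm, and its logarithmic factors are large, so it is not offered as a practical replacement for the method of [12]. It also needs access to the entries of $A$, rather than to matrix-vector products alone. Our reduction is deterministic, and any minimum-cost flow algorithm that returns optimal prices can take the place of Theorem 2.2, at its own cost. It would be interesting to know whether a conjugate gradient inner iteration can achieve a comparable bound.

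## Appendix. The Algorithm.

```
BALANCE(A, b)
    scale A by a power of two and add the ground arcs     % Section 2
    k = least integer with 2^k >= b + 2 + log2(delta0)
    z = REFINE(k, weights and residual at u = 0, delta0)
    r = exp(z on rows);  c = exp(-z on columns)
    undo the initial scaling and return r, c

REFINE(k, w, rho, delta)                                  % p(k)-bit data
    if k == 0
        return the correction of Theorem 4.1
    z1   = REFINE(k-1, w, rho, delta), data rounded for level k-1
    t    = differences of z1 on all arcs                  % Lemma 5.1
    rho1 = rho - div(w .* expm1(t))
    w1   = w .* exp(t)
    z2   = REFINE(k-1, w1, rho1, delta * 2^(-h(k-1))), data rounded
    return z1 + z2, stored on the tree of z1 to p(k) bits
```
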